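# When Do White-Box Functions Accelerate Bayesian Optimization? A Topological Dichotomy for Nested Grey-Box Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested grey-box function combines known white-box functions with unknown black-box functions. Existing regret bounds see the white boxes only through their Lipschitz constants. We determine when they can change the rate. Call a black box *pivotal* if replacing it by another continuous function can change the optimal value, and *neutral* otherwise. Under regularity assumptions, a pivotal Matérn-$\nu$ black box with $d$ inputs forces the full black-box regret $T^{(\nu+d)/(2\nu+d)}$, whatever surrounds it. A neutral one costs at most $\tilde O(T^{(2\nu+3d)/(4\nu+4d)})$, an exponent below $3/4$ in every dimension. This gives the minimax exponent of every such network whenever it is at least $3/4$. The second exponent is also sharp: for $d\ge 2\nu+3$ it is the minimax exponent for finding an equilibrium of an unknown map. Neutrality is undecidable, yet a single algorithm attains both bounds without knowing which nodes are neutral.

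## 1 Introduction

A nested *grey-box* function is computed by a network in which some nodes are known formulas and the others are unknown and expensive to evaluate. In a process plant, for instance, known prices and balance equations tie together the unknown responses of individual units.

Xu, Jiang, Svetozarevic and Jones [1] gave a general formulation of such problems and an optimistic algorithm. Their regret bound is a weighted sum of black-box bounds, one for each unknown node. Their experiments, like those in [2], show clear gains over black-box Bayesian optimization. Two questions remain.

- Can a white box improve the *exponent* of the regret, or only the constant?
- If it can, which white boxes do so, and which algorithm obtains the gain?

The answers turn on whether the optimal *value* depends on a given black box. For Matérn smoothness $\nu$, put
$$
\alpha(d)=\frac{\nu+d}{2\nu+d},\qquad \kappa(d)=\frac{2\nu+3d}{4\nu+4d}.
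$$
The black-box exponent $\alpha(d)$ tends to $1$ as $d$ grows, while $\kappa(d)<3/4$. Let $q$ be the largest number of inputs of a black box. Let $p$ be the largest number among the black boxes on which the optimal value depends. The paper makes four contributions.

- One algorithm has regret $\tilde O(T^{\alpha(p)}+T^{\kappa(q)})$ on every network, without knowing $p$ (Theorem 7.3).
- For every regular network with $p\ge1$, all algorithms have regret $\Omega(T^{\alpha(p)})$ once the norm bound is large enough (Theorem 8.1).
- For the equilibrium problem in dimension $n\ge2\nu+3$, where $p=0$, the minimax regret is $T^{\kappa(n)+o(1)}$ (Theorem 8.3).
- For a composite objective $F(x,\phi(x))$, knowing $F$ either leaves the exponent unchanged or brings it below $3/4$. The second case occurs exactly when a topological obstruction is present, and the two cases cannot be told apart algorithmically (Section 9).

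## 2 Related work

For one Matérn black box with $d$ inputs, the minimax regret is $\tilde\Theta(T^{\alpha(d)})$ [8, 9]. Grey-box methods were developed for composite functions [2] and function networks [3]. Optimistic algorithms with regret upper bounds appear in [1, 4, 5] and, for parametric models, in [6]. Li and Scarlett [7] prove upper and lower bounds for noise-free networks in which every node is unknown. We know of no earlier lower bound that applies to arbitrary prescribed white boxes. Table 1 summarizes the comparison.

Our bound for neutral nodes reduces decision making to online regression, a principle developed in general in [12]. Related effects are known elsewhere. Defensive forecasting obtains dimension-free kernel guarantees from a root-finding step [10], and residual-driven kernel interpolation gains a dimension-independent factor in its rate [11].

Hiding a fixed point at the end of a long path goes back to Hirsch, Papadimitriou and Vavasis [13], with randomized lower bounds by Chen and Teng [14]. Those results concern exact queries to Lipschitz or discrete maps. Our construction uses paths of many widths to fit a Sobolev ball. Its analysis uses a noisy, recursive variant of Aaronson's relational adversary method [15].

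**Table 1.** Guarantees for grey-box optimization.

| Work | White boxes | Nested | Lower bound | Criterion for a faster rate |
|---|---|---|---|---|
| Lu and Paulson [4] | ✓ | ✗ | ✗ | ✗ |
| Xu et al. [1] | ✓ | ✓ | ✗ | ✗ |
| Li and Scarlett [7] | ✗ | ✓ | noise-free | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 3 Grey-box modelling

### 3.1 Algebraic representation

We use the model of [1] on $\mathcal X=[-1,1]^n$. For $i=1,\dots,m$, node $i$ computes $z_i=\phi_i(s_i)$, where $s_i\in\mathbb R^{n_i}$ is a prescribed subvector of $(x,z_1,\dots,z_{i-1})$ and $n_i\ge1$. The objective is $f(x)=z_m$. The nodes are split into known white boxes $\mathcal I_W$ and unknown black boxes $\mathcal I_B\neq\emptyset$. The wiring and the white boxes together form the *structure*.

### 3.2 Pivotal and neutral black boxes

For continuous functions $\psi=(\psi_i)_{i\in\mathcal I_B}$, let $f_\psi$ be the objective with $\psi$ in place of the black boxes. Set
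$$V(\psi)=\min_{x\in\mathcal X}f_\psi(x).$$

**Definition 3.1.** A node $i\in\mathcal I_B$ is *pivotal* if $V(\psi)\ne V(\psi')$ for two tuples that differ only in entry $i$. Otherwise it is *neutral*. We write
$$q=\max_{i\in\mathcal I_B}n_i,\qquad p=\max\{n_i: i\text{ is pivotal}\},$$
with $p=0$ if no node is pivotal.

Both numbers depend only on the structure. A neutral node can still determine where the minimizer lies.

### 3.3 Some examples

1. *Sums and sums of squares of black boxes.* Constant functions show that every black box is pivotal. The same is true of the chain example in [1].

2. *Equilibrium.* Let $\phi:\mathbb R^n\to\mathbb R^n$ consist of $n$ black boxes, let $\Pi$ be the projection onto the cube, and let
$$f(x)=\|x-\Pi(x-\phi(x))\|.\tag{1}$$
The zeros of $f$ solve a variational inequality. This covers market clearing with bounded prices and first-order Nash equilibria. Brouwer's theorem gives $V\equiv0$, so $p=0$ and $q=n$.

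3. *A cost together with a balance condition.* For $x=(x_1,x')$, let
$$f(x)=\phi_0(x_1)+\|x'-\Pi(x'-\phi(x))\|.$$
Here $V=\min\phi_0$, so $p=1$ and $q=n$.

## 4 Problem formulation

**Assumption 4.1.** Each black box has norm at most $B$ in the RKHS of a Matérn kernel $k_i$ on $\mathbb R^{n_i}$ with smoothness $\nu>1$ and $k_i(s,s)=1$.

This RKHS is the Sobolev space $H^{\nu+n_i/2}$ with an equivalent norm. Hence $|\phi_i|\le B$, and all black boxes have a known Lipschitz constant $L$.

**Assumption 4.2.** Each white box is locally Lipschitz on $\mathbb R^{n_i}$.

**Assumption 4.3.** In round $t\le T$, the algorithm plays $x^t\in\mathcal X$ and chooses one input $\bar s_i^t$ for each black box. It observes $y_i^t=\phi_i(\bar s_i^t)+\xi_i^t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$.

This is the separate-evaluation model of [1]. Our lower bounds allow arbitrary inputs $\bar s_i^t$. In our algorithm, the decision variables within $\bar s_i^t$ always equal those of $x^t$. For composite objectives it therefore uses ordinary bandit feedback.

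The regret is $R_T=\sum_{t\le T}(f(x^t)-V(\phi))$. The minimax regret of the structure is
$$\mathcal R_T=\inf_{\text{algorithm}}\ \sup_\phi\ \mathbb E R_T .$$

The last assumption is needed only for Theorem 8.1 and its corollaries.

**Assumption 4.4.**

(a) The restriction of each white box to each compact box is globally subanalytic.

(b) White boxes that lie upstream of a black box are real analytic.

(c) For each $i\in\mathcal I_B$ there is a tuple of polynomials $\psi$ for which the Jacobian of $x\mapsto s_i$ has rank $n_i$ at some point.

Part (a) admits all functions built from analytic functions, norms, maxima and minima. Part (c) says that a black box has no redundant inputs. Parts (b) and (c) are automatic when black boxes read only coordinates of $x$.

We use two facts about globally subanalytic functions [16]. They are closed under first-order definitions, including composition and minimization. Such a function on a nonempty open set is analytic on some nonempty open subset.

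Throughout, $T\ge2$. Constants $c,C>0$ may depend on the structure, the kernels, $B$ and $\sigma$, but not on $T$.

## 5 Learning of the black-box functions

Let $\mathcal S_i$ be a compact box containing every input that node $i$ can receive when $x\in\mathcal X$ and all black-box outputs lie in $[-B,B]$. We keep a confidence band and a point estimate for each black box. In this section the node is fixed, $d=n_i$, and the inputs $\bar s_i^t\in\mathcal S_i$ are chosen by any adaptive rule.

**Lemma 5.1.** For each cube of side $h\le1$ there is a bounded linear map $P$ from the RKHS to polynomials of degree at most $\lfloor\nu\rfloor$ such that $|g-Pg|\le Ch^\nu\|g\|$ on the cube.

*Proof.* Keep the part of $g$ with frequencies $|\zeta|\le1/h$, and let $Pg$ be its Taylor polynomial at the centre of the cube. The error is at most
$$C\int\min\{1,(h|\zeta|)^{\lfloor\nu\rfloor+1}\}\,|\hat g(\zeta)|\,d\zeta .$$
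Cauchy–Schwarz with the weight $(1+|\zeta|)^{2\nu+d}$ gives the claim. ∎

The bands use local polynomial regression as in [9] and Lipschitz envelopes as in [7].

**Lemma 5.2.** From the data before round $t$ one can construct continuous functions $l_{i,t},u_{i,t}$ on $\mathcal S_i$ with the following property. With probability at least $1-1/(mT)$,
$$-B\le l_{i,t}\le\phi_i\le u_{i,t}\le B\quad\text{for all }t,\qquad \sum_{t\le T}(u_{i,t}-l_{i,t})(\bar s_i^t)\le CT^{\alpha(d)}\log T .$$

*Proof.* Cover $\mathcal S_i$ by $O(h^{-d})$ disjoint cubes of side $h=T^{-1/(2\nu+d)}$. In a cube with centre $s_0$, let $\varphi(s)$ list the monomials of degree at most $\lfloor\nu\rfloor$ in $(s-s_0)/h$. By Lemma 5.1, $\phi_i=\vartheta^\top\varphi+O(h^\nu)$ on the cube, with $\|\vartheta\|\le C$.

Using the $N$ earlier samples in the cube, put $W=I+\sum\varphi\varphi^\top$ and $\hat\vartheta=W^{-1}\sum y\varphi$. By [17, Theorem 1], with probability at least $1-\delta$ and at all times,
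$$\Big\|\sum\xi\varphi\Big\|_{W^{-1}}^2\le\sigma^2\big(\log\det W+2\log(1/\delta)\big).$$
The approximation errors contribute at most $C\sqrt N h^\nu$ in the same norm. Take $\delta=c/T^2$ and a union bound over the cubes. Then
$$|\hat\vartheta^\top\varphi(s)-\phi_i(s)|\le\beta(s):=C\big(\sqrt{\log T}+\sqrt Nh^\nu\big)\|\varphi(s)\|_{W^{-1}}+Ch^\nu .$$
Define
$$u_{i,t}(s)=\min\Big\{B,\ \inf_{s'\in\mathcal S_i}\big[\hat\vartheta^\top\varphi(s')+\beta(s')+L\|s-s'\|\big]\Big\},$$
where each $s'$ uses its own cube, and define $l_{i,t}$ symmetrically. These functions are Lipschitz, enclose $\phi_i$, and differ by at most $2\beta$.

Within a cube, the sum of $\|\varphi\|^2_{W^{-1}}$ over successive samples is at most $C\log\det W\le C\log T$. A cube with $N$ samples in total therefore contributes at most $C(\sqrt N+Nh^\nu)\log T$ to the sum of widths. Adding over cubes gives $C(\sqrt{Th^{-d}}+Th^\nu)\log T$, as required. ∎

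For the point estimate, take the Gaussian process posterior with kernel $k_i$ and the deliberately large noise parameter
$$\lambda=T^{d/(2\nu+2d)}.$$
Write $\mu_{i,t}$ and $\sigma^2_{i,t}$ for its mean and variance given the data before round $t$.

**Lemma 5.3.** $\ \mathbb E\sum_{t\le T}|\mu_{i,t}(\bar s_i^t)-\phi_i(\bar s_i^t)|\le CT^{\kappa(d)}\sqrt{\log T}$.

*Proof.* Put $e_t=\phi_i(\bar s_i^t)-\mu_{i,t}(\bar s_i^t)$ and $a_t=\sigma_{i,t}^2(\bar s_i^t)/\lambda\le1$. Let $\mathbf K$ be the Gram matrix of the $T$ inputs. Cholesky factorization gives $\prod_t(1+a_t)=\det(I+\mathbf K/\lambda)$ and the identity [18]
$$\sum_t\frac{(e_t+\xi_i^t)^2}{1+a_t}=\lambda\,y^\top(\mathbf K+\lambda I)^{-1}y=\min_g\Big[\sum_t(y_i^t-g(\bar s_i^t))^2+\lambda\|g\|^2\Big].$$
Insert $g=\phi_i$ and take expectations. Both $e_t$ and $a_t$ are determined before $\xi_i^t$ is drawn, and $a/(1+a)\le\log(1+a)$. Hence
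$$\tfrac12\,\mathbb E\sum_te_t^2\le\lambda B^2+\sigma^2\,\mathbb E\log\det(I+\mathbf K/\lambda).$$

We bound the determinant by a splitting argument as in [19]. Apply Lemma 5.1 with $h^{-d}=\lambda$. Every $k_i(\cdot,s)$ with $s\in\mathcal S_i$ is within $Ch^\nu$ of the span of the $O(\lambda)$ representers of the polynomial coefficients. Orthogonal projection onto this span splits $\mathbf K$ into two positive semidefinite matrices, one of rank $O(\lambda)$ and one of trace $O(Th^{2\nu})$. Therefore
$$\log\det(I+\mathbf K/\lambda)\le C\lambda\log T+CTh^{2\nu}/\lambda\le C\lambda\log T .$$
Cauchy–Schwarz finishes the proof, since $\sqrt{T\lambda}=T^{\kappa(d)}$. ∎

## 6 Algorithm

Let $\hat\mu_{i,t}$ be $\mu_{i,t}$ clipped to $[l_{i,t},u_{i,t}]$. For $d\in\{0,\dots,q\}$, let $v_t(d)$ be the value of the auxiliary problem
$$
\begin{aligned}
\min_{x\in\mathcal X,\ z}\quad& z_m\\
\text{subject to}\quad& z_i=\phi_i(s_i), && i\in\mathcal I_W,\\
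& l_{i,t}(s_i)\le z_i\le u_{i,t}(s_i), && i\in\mathcal I_B,\ n_i\le d,\\
& z_i=\hat\mu_{i,t}(s_i), && i\in\mathcal I_B,\ n_i>d .
\end{aligned}\tag{2}
$$
For $d=q$ this is the optimistic problem of [1], with the bands of Lemma 5.2. Our algorithm withdraws optimism from the high-dimensional nodes as long as the value hardly changes.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Find the smallest $d_t$ such that $v_t(d_t)\le v_t(q)+T^{-1/2}$.
> 2. Let $(x^t,\bar z^t)$ solve (2) for $d=d_t$, and play $x^t$.
> 3. Evaluate each black box at its input $\bar s_i^t$ in $(x^t,\bar z^t)$.
> 4. Update the bands and the point estimates.

If a band is empty somewhere, the algorithm makes an arbitrary admissible choice. As in [1], we count evaluations and assume that the auxiliary problems can be solved.

## 7 Analysis

Let $\mathcal E$ be the event that Lemma 5.2 holds for all black boxes, so $\mathbb P(\mathcal E)\ge1-1/T$. The first lemma is a form of the discrepancy bound in [1].

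**Lemma 7.1.** On $\mathcal E$,
$$|f(x^t)-\bar z_m^t|\le C\sum_{i\in\mathcal I_B}|\phi_i(\bar s_i^t)-\bar z_i^t|.$$

*Proof.* Let $z$ be the true state at $x^t$. Both $z$ and $\bar z^t$ lie in a fixed compact set, on which all nodes are Lipschitz. Thus
$$|z_i-\bar z_i^t|\le C\sum_{j<i}|z_j-\bar z_j^t|+|\phi_i(\bar s_i^t)-\bar z_i^t|.$$
The last term vanishes for white boxes. Induct on $i$. ∎

**Lemma 7.2.** On $\mathcal E$, we have $v_t(p)=v_t(q)\le V(\phi)$. In particular, $d_t\le p$.

*Proof.* The true optimal state is feasible for $d=q$, so $v_t(q)\le V(\phi)$. The feasible sets increase with $d$, so $v_t(q)\le v_t(p)$.

For the reverse inequality, let $(\bar x,\bar z)$ be optimal for $d=q$. Define $\psi_i(s)$ as the constant $\bar z_i$ clipped to $[l_{i,t}(s),u_{i,t}(s)]$. These functions are continuous, and we extend them continuously beyond $\mathcal S_i$. They reproduce the state $\bar z$ at $\bar x$, so $V(\psi)\le v_t(q)$.

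Now replace $\psi_i$ by $\hat\mu_{i,t}$, one node at a time, for all $i$ with $n_i>p$. These nodes are neutral, so the resulting tuple $\psi'$ satisfies $V(\psi')=V(\psi)$. A minimizer of $f_{\psi'}$, together with its state, is feasible for $d=p$. Hence $v_t(p)\le v_t(q)$. ∎

**Theorem 7.3.** Under Assumptions 4.1–4.3, for every structure and every $B$, Algorithm 1 satisfies
$$\mathbb ER_T\le C\big(T^{\alpha(p)}+T^{\kappa(q)}\big)\log T .$$

*Proof.* The complement of $\mathcal E$ contributes $O(1)$. On $\mathcal E$, Lemma 7.2 gives $\bar z_m^t\le V(\phi)+T^{-1/2}$. By Lemma 7.1,
$$R_T\le\sqrt T+C\sum_{i\in\mathcal I_B}\sum_t|\phi_i(\bar s_i^t)-\bar z_i^t| .$$
If $n_i\le p$, both $\phi_i(\bar s_i^t)$ and $\bar z_i^t$ lie in the band, and Lemma 5.2 applies. If $n_i>p$, then $n_i>d_t$, so $\bar z_i^t=\hat\mu_{i,t}(\bar s_i^t)$. Clipping to an interval that contains the true value does not increase the error, so Lemma 5.3 applies. Both $\alpha$ and $\kappa$ are increasing, which completes the proof. ∎

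**Table 2.** Regret exponent due to a black box with $d$ inputs, for $\nu=5/2$.

| $d$ | Bound in [1] | Pivotal, $\alpha(d)$ | Neutral, $\kappa(d)$ |
|---|---|---|---|
| 2 | 0.786 | 0.643 | 0.611 |
| 8 | above 1 | 0.808 | 0.690 |
| 20 | above 1 | 0.900 | 0.722 |
| 100 | above 1 | 0.976 | 0.744 |

## 8 Lower bounds

### 8.1 Pivotal black boxes

We show that a pivotal node can always be shaped to produce a flat optimal plateau. The bump argument of [8] then applies on that plateau.

**Theorem 8.1.** Let Assumptions 4.1–4.4 hold and let $p\ge1$. There is $B_0$ such that, for $B\ge B_0$ and all large $T$,
$$\mathcal R_T\ge cT^{\alpha(p)}.$$

*Proof.* Take a pivotal node $i$ with $n_i=p$. Choose $\psi,\psi'$ differing only at $i$, and a number $v_0$ with $V(\psi')<v_0<V(\psi)$.

*Step 1: an open set of useful inputs.* The map $V$ is continuous under locally uniform convergence, so we may take all entries to be polynomials. Let $S(x)$ be the input of node $i$. It does not depend on entry $i$.

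Move the common entries along the line towards the tuple in Assumption 4.4(c). The sum of the squared $p\times p$ minors of $DS$ is analytic in $x$ and in the line parameter, and it is not identically zero. After an arbitrarily small move, $DS$ therefore has rank $p$ on a dense open set. Consequently, the image of $\{x\in\mathcal X:f_{\psi'}(x)<v_0\}$ under $S$ contains an open ball $U_0$.

*Step 2: a plateau.* Let $F(x,\tau)$ be the objective when node $i$ is $\psi_i+\tau(\psi_i'-\psi_i)$. For $s\in U_0$ and $\tau\in[0,1]$, put
$$G(s,\tau)=\min\{F(x,\tau):x\in\mathcal X,\ S(x)=s\}.$$
This function is continuous in $\tau$, with $G(s,0)\ge V(\psi)$ and $G(s,1)<v_0$. For $v_0<v<V(\psi)$, define
$$\theta(s,v)=\min\{\tau\in[0,1]:G(s,\tau)\le v\}.$$
Then $G(s,\tau)\ge v$ for $\tau\le\theta(s,v)$, with equality at $\tau=\theta(s,v)$.

The function $\theta$ is globally subanalytic. It is therefore analytic near a closed box $U_1\times I$ with nonempty interior. Fix $v_1$ in the interior of $I$. Fix a smooth function $0\le\chi\le1$, supported in the interior of $U_1$, that equals $1$ on a cube $U_2$.

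For a small smooth function $b\ge0$ supported in $U_2$, give node $i$ the function
$$g_b(s)=\psi_i(s)+\chi(s)\,\theta\big(s,v_1-b(s)\big)\,\big(\psi_i'(s)-\psi_i(s)\big),$$
where the second term is zero outside $U_1$. The resulting objective satisfies
$$f(x)\ge v_1-b(S(x))\quad\text{for all }x,\qquad \min f=v_1-\max b.\tag{3}$$

*Step 3: bumps.* Place $M\ge ch^{-p}$ disjoint balls of radius $h$ in $U_2$. Let $b_a$ be a fixed smooth bump rescaled to ball $a$ and to height $h^\nu$. The difference $g_{b_a}-g_0$ is supported in that ball, and its derivatives of order $k$ are $O(h^{\nu-k})$. Its $H^k$ norm is thus $O(h^{\nu+p/2-k})$. By interpolation, its $H^{\nu+p/2}$ norm is $O(1)$.

Multiply all black boxes by fixed cutoffs equal to $1$ on all the states involved. Every norm is then at most some $B_0$ independent of $h$.

Let $N_a$ count the rounds in which $\bar s_i^t$ or $S(x^t)$ lies in ball $a$. Under $g_0$, some $a$ has $\mathbb E_0N_a\le2T/M$. The Kullback–Leibler divergence between the transcripts under $g_0$ and $g_{b_a}$ is then at most $CTh^{2\nu+p}$.

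Take $h=c'T^{-1/(2\nu+p)}$ with $c'$ small. Pinsker's inequality gives $\mathbb E_aN_a/T\le2/M+1/8\le1/4$ for large $T$. By (3), every round not counted by $N_a$ has regret at least $h^\nu$. Hence $\mathbb E_aR_T\ge\frac34Th^\nu$. ∎

A large norm bound is natural here. For $\nu>2$ and small $B$, the objective $\|x\|^2+\phi(x)$ is strongly convex and has no plateau.

**Corollary 8.2.** Let Assumptions 4.1–4.4 hold and let $B$ be large enough.

- If $\alpha(p)\ge\kappa(q)$, then $\mathcal R_T=\tilde\Theta(T^{\alpha(p)})$. This includes all structures with $p=q$ or $p\ge2\nu$.
- Otherwise $\mathcal R_T=\tilde O(T^{\kappa(q)})=o(T^{3/4})$.

### 8.2 Neutral black boxes

**Theorem 8.3.** Consider the equilibrium structure (1) with $n\ge2\nu+3$, under Assumptions 4.1 and 4.3. For every $B>0$,
$$\mathcal R_T=T^{\kappa(n)+o(1)}.$$

The upper bound is Theorem 7.3. For the lower bound there is no equilibrium-free instance to compare with. We compare pairs of instances instead, using the next lemma.

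Fix an algorithm and $0<\epsilon\le1$. For a Borel set $D$, let $N_D$ count the rounds in which $x^t$ or one of the $n$ evaluation points lies in $D$. For a measurable map $\phi$, define the *load*
$$\Lambda_\phi(D)=\mathbb E_\phi\min\{1,\epsilon^2N_D\}.$$
The load is monotone and subadditive in $D$.

**Lemma 8.4.** Let $\phi,\phi'$ have components bounded by $\epsilon$ and agree outside $D\cup D'$. Then
$$\Lambda_\phi(D')\le C\big(\Lambda_\phi(D)+\Lambda_{\phi'}(D')\big).$$

*Proof.* Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For any statistic $0\le Z\le1$,
$$\mathbb E_{P'}Z\le2\,\mathbb E_PZ+2d_H^2(P,P').\tag{4}$$

First suppose that two such maps $\phi,\phi''$ agree outside $D$. Stop the transcript after the first round in which $\epsilon^2N_D$ reaches $1$, if there is one. The stopped laws have Kullback–Leibler divergence at most $C\Lambda_\phi(D)$, so their $d_H^2$ obeys the same bound. Stopping has probability at most $\Lambda_\phi(D)$ under $\phi$. By (4), it has probability at most $C\Lambda_\phi(D)$ under $\phi''$. Off this event the stopped transcript is complete. Therefore
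$$d_H^2(P_\phi,P_{\phi''})\le C\Lambda_\phi(D).$$

Now let $\phi''$ equal $\phi'$ on $D$ and $\phi$ elsewhere. It agrees with $\phi$ outside $D$ and with $\phi'$ outside $D'$. The triangle inequality gives
$$d_H^2(P_\phi,P_{\phi'})\le C\big(\Lambda_\phi(D)+\Lambda_{\phi'}(D')\big).$$
Apply (4) to $Z=\min\{1,\epsilon^2N_{D'}\}$. ∎

**A random wiring.** Fix $J\ge2$. Constants may now depend on $J$. For an integer $b\ge2$, put
$$K=b^n,\qquad N=b^J,\qquad r=\nu+n/2 .$$
The half-open cube $Q=[-\frac14,\frac14)^n$ is the *block* of level $J$. Each block of level $j\ge1$ splits into $K$ congruent children of level $j-1$. The $N^n=K^J$ blocks of level $0$ are called *cells*.

A block $A$ of level $j\ge1$ owns $K-1$ *wires* $w=(A,a)$ of level $j$, where $1\le a<K$. A configuration $\omega$ consists of the following independent uniform choices:

- for each such block, two bijections $\pi_A^+,\pi_A^-$ from $\{0,\dots,K-1\}$ to its children;
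- for each wire, an offset $U_w$ in the ball of radius $1/4$ in $\mathbb R^{n-1}$.

Set $c^\pm(A)=A$ for a cell, and $c^\pm(A)=c^\pm(\pi_A^\pm(0))$ otherwise. The wire $(A,a)$ starts in the cell $c^+(\pi_A^+(a))$ and ends in the cell $c^-(\pi_A^-(a))$.

By induction on the level, each cell other than $c^+(Q)$ starts exactly one wire, and each cell other than $c^-(Q)$ ends exactly one. Add an *entry wire* from outside $Q$ to $c^-(Q)$. The wires now form closed loops and one open path. The path stops in $c^+(Q)$, which we call the *terminal*.

**Lemma 8.5.** Each $\omega$ determines a smooth compactly supported field $\mathbf u_\omega:\mathbb R^n\to\mathbb R^n$ and, for each wire $w=(A,a)$, a set $\Theta_\omega(w)\subset A$. Let $\Sigma_\omega(w)$ be the union of $\Theta_\omega(w)$ with the start and end cells of $w$. These can be chosen so that the following hold.

(i) $\|\mathbf u_\omega\|\le1$, with equality on $\mathcal X$ outside the terminal. Moreover, $\mathbf u_\omega(x)=x/\|x\|$ on $\mathcal X\setminus[-\frac34,\frac34]^n$.

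(ii) $\|\mathbf u_\omega\|_{H^r}\le CK^{\nu+1}N^r$.

(iii) Suppose $\omega,\omega'$ have the same $c^-(Q)$, and each wire outside a set $E$ has the same start, end and offset in both. Then the two fields agree outside $\bigcup_{w\in E}(\Sigma_\omega(w)\cup\Sigma_{\omega'}(w))$.

(iv) If $w$ has level $j$, then for every $x$, conditionally on everything except $U_w$, we have $\mathbb P(x\in\Theta_\omega(w))\le K^{-j}$.

*Proof.* *Routes.* Divide each cell into $M^n$ small cubes, called voxels, where $M=JK+2$. Index them by $\{0,\dots,M-1\}^n$. *Lane* $\ell$ consists of the voxels, in all cells, with at least $n-1$ indices equal to $\ell$. Different lanes are disjoint because $n\ge3$.

Give a level-$j$ wire $(A,a)$ the lane $\ell=(j-1)K+a$. Route it from voxel $(\ell,\dots,\ell)$ of its start cell to the same voxel of its end cell, correcting the coordinates one after another. The route stays in its lane and in $A$, so different wires use different voxels. A wire whose start and end cells coincide is not drawn. The entry wire uses lane $JK$ and runs straight in the $x_1$-direction from the face $x_1=-\frac14$.

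Suppose a cell has an incoming wire in lane $\ell$ and a different outgoing wire in lane $\ell'$. Then $\ell\ne\ell'$. Join the two by changing the indices from $\ell$ to $\ell'$, one coordinate at a time. Each voxel used has at most one index outside $\{\ell,\ell'\}$, so it lies in no third lane. Erase loops from the resulting walk within the cell. We obtain disjoint self-avoiding loops of voxels and one open path.

*Pipes.* For each ordered pair of distinct faces of a voxel, fix a smooth embedded pipe joining their centres. Give it coordinates $(t,y)$, with $t\in[0,1]$ and $y$ in the unit ball of $\mathbb R^{n-1}$. Near each face, require a straight, positively oriented chart that depends only on the direction of travel. This is possible because $SO(n-1)$ is connected. The pipes join smoothly along the routes, and up to scaling and translation there are finitely many shapes.

*The field.* Fix a unit vector $\mathbf e$. Fix a smooth map $\Psi:\mathbb R^{n-1}\to\mathbb S^{n-1}$ that equals $\mathbf e$ outside the unit ball and has degree $\pm1$ on the one-point compactification. In the pipes, set
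$$\mathbf u_\omega=\Psi\big((y-y_0(t))/\rho(t)\big),\tag{5}$$
and set $\mathbf u_\omega=\mathbf e$ elsewhere in $Q$. Along a level-$j$ wire, outside its start and end cells, use
$$y_0=U_w,\qquad \rho=\delta_j:=\tfrac14K^{-j/(n-1)}.$$
Let $\Theta_\omega(w)$ be the part of this stretch where $\|y-U_w\|\le\delta_j$.

Across the boundary voxel of its start cell, and that of its end cell, interpolate $(y_0,\rho)$ to $(0,\frac14)$ with a fixed smooth profile. Use $(0,\frac14)$ on the rest of each junction and on the entry wire. In the last voxel of the open path, fade $\mathbf u_\omega-\mathbf e$ to zero with a smooth cutoff. This is the only place in $Q$ where $\|\mathbf u_\omega\|<1$.

In $[-\frac12,\frac12]^n\setminus Q$, let the field be $\mathbf e$, except that the entry wire continues backwards and widens as in (5), becoming $\Psi(8x_2,\dots,8x_n)$ near $x_1=-\frac12$. The field on the boundary of this cube is fixed. It has degree $1$ if the sign for $\Psi$ is chosen suitably. Hopf's theorem states that maps $\mathbb S^{n-1}\to\mathbb S^{n-1}$ of equal degree are homotopic [20]. So the field has a fixed smooth unit-length continuation that equals $x/\|x\|$ outside $[-\frac34,\frac34]^n$. Cut it off outside $\mathcal X$. This proves (i).

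Within a cell, the field depends only on the wires that start or end there and on the thin tubes of the wires passing through. This gives (iii). A point has at most one coordinate $y$ along a given route, and $\mathbb P(\|y-U_w\|\le\delta_j)\le(4\delta_j)^{n-1}=K^{-j}$. This gives (iv).

*The norm.* Cut $\mathbf u_\omega-\mathbf e$ smoothly inside the junctions, where $\rho=\frac14$. Let $\mathbf v_j$ be the sum of the pieces belonging to level-$j$ wires. These occupy at most $CK^2N^nb^{-j(n-1)}$ voxels, each of side comparable to $(KN)^{-1}$.

In pipe coordinates, derivatives of (5) of order at most $k$ are $O(\rho^{-k})$ on a cross-section of measure $O(\rho^{n-1})$. Since $\rho\ge\delta_j$, for integers $k\ge n/2$ we obtain
$$\|\mathbf v_j\|_{H^k}^2\le CK^2N^nb^{-j(n-1)}(KN)^{2k-n}\delta_j^{\,n-1-2k}.$$
As $\lfloor r\rfloor\ge n/2$, interpolation gives the same bound for $k=r$. The hypothesis $n\ge2\nu+3$ implies $n(2\nu+1)\le(n-1)^2$, and so
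$$\delta_j^{\,n-1-2r}=C\,b^{jn(2\nu+1)/(n-1)}\le Cb^{j(n-1)} .$$
Thus $\|\mathbf v_j\|^2_{H^r}\le CK^{2\nu+2}N^{2r}$.

The entry wire has bounded length and radius at least $c/(KN)$, so it contributes $O((KN)^{2\nu+1})$ to the squared norm. The remainder of the field is fixed. Summing over the $J$ levels proves (ii). ∎

*Proof of Theorem 8.3.* Let $\phi_\omega=\epsilon\mathbf u_\omega$ with $\epsilon=cK^{-\nu-1}N^{-r}\le\frac14$. By (ii), each component has norm at most $B$ if $c$ is small. By (i), $x-\phi_\omega(x)\in\mathcal X$ for all $x\in\mathcal X$. Hence $f=\epsilon$ outside the terminal, while $\min f=0$.

Write $\Lambda_\omega$ for the load under $\phi_\omega$. Let $h_j$ be the mean of $\Lambda_\omega(\Sigma_\omega(w))$ over $\omega$ and a uniform wire $w$ of level $j$. Put
$$\eta=(n+1)\epsilon^2TK^{-J}.$$

*Level one.* We have $\Sigma_\omega(A,a)\subset A$, and the $K^{J-1}$ blocks of level one are disjoint. Hence $h_1\le K\eta$.

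*From level $j-1$ to level $j$.* Independently of $\omega$, choose a uniform wire $w=(A,a)$ of level $j\ge2$ and uniform indices $a^+,a^-\in\{1,\dots,K-1\}$. Put $A^\pm=\pi_A^\pm(a)$ and $w^\pm=(A^\pm,a^\pm)$. Obtain $\omega'$ from $\omega$ by three changes:

- exchange the values of $\pi^+_{A^+}$ at $0$ and $a^+$;
- exchange the values of $\pi^-_{A^-}$ at $0$ and $a^-$;
- resample $U_w$.

Given $(w,a^+,a^-)$, the pair $(\omega,\omega')$ is exchangeable, and it determines the same wires $w^\pm$ in either order. The wires $w$ and $w^+$ trade start cells, and $w$ and $w^-$ trade end cells. Since $a\ne0$, no other wire changes, and neither does $c^-(Q)$. Set
$$D=\Sigma_\omega(w^+)\cup\Sigma_\omega(w^-)\cup\Theta_{\omega'}(w),\qquad D'=\Sigma_{\omega'}(w^+)\cup\Sigma_{\omega'}(w^-)\cup\Theta_\omega(w).$$
Then $\Sigma_\omega(w)\subset D'$ and $\Sigma_{\omega'}(w)\subset D$. By (iii), the fields agree outside $D\cup D'$. Lemma 8.4 and exchangeability give $h_j\le C\,\mathbb E\Lambda_\omega(D)$.

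Given $\omega$, the law of each $w^\pm$ is at most $K/(K-1)\le2$ times the uniform law on wires of level $j-1$. The first two parts of $D$ therefore contribute at most $4h_{j-1}$.

Given $\omega$, the set $\Theta_{\omega'}(w)$ is independent of the transcript under $\phi_\omega$. A fixed point lies in $A$ with probability at most $K^{j-J}$. By (iv), it lies in $\Theta_{\omega'}(w)$ with probability at most $K^{-J}$. The third part of $D$ therefore contributes at most $\eta$. We conclude that
$$h_j\le C(h_{j-1}+\eta),\qquad\text{and hence}\qquad h_J\le CK\eta .$$

*The terminal.* Choose a uniform wire $w=(Q,a)$, and obtain $\omega'$ by exchanging the values of $\pi_Q^+$ at $0$ and $a$. The pair is again exchangeable. Only $w$ changes, and the terminal of $\omega$ lies in $\Sigma_{\omega'}(w)$. Lemma 8.4 with $D=\Sigma_\omega(w)$ and $D'=\Sigma_{\omega'}(w)$ gives
$$\mathbb E\,\Lambda_\omega(\text{terminal})\le Ch_J\le C_1\epsilon^2TK^{1-J}.\tag{6}$$

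Take the smallest $b$ for which the right side of (6) is at most $1/4$. Then $\epsilon^2T\asymp K^{J-1}$, so $\epsilon^2T\ge1$ for large $T$. It follows that $N_D/T\le\min\{1,\epsilon^2N_D\}$ for every $D$. By (6), in expectation at most a quarter of the plays lie in the terminal. Some $\omega$ therefore has $\mathbb ER_T\ge\frac34\epsilon T$.

With $\gamma=Jr+n(\nu+1)$, we have $\epsilon\asymp b^{-\gamma}$ and $T\asymp b^{2\gamma+n(J-1)}$. Thus
$$\mathcal R_T\ge c\,T^{\,1-\gamma/(2\gamma+n(J-1))}.$$
As $J\to\infty$, the exponent tends to $1-r/(2r+n)=\kappa(n)$. ∎

**Remark 8.6.** The same results hold for the convergence rate, after dividing by $T$. A uniformly chosen iterate has expected gap $\mathbb ER_T/T$. Conversely, let an algorithm repeat its final recommendation for $T$ further rounds. Both lower-bound proofs, with horizon $2T$, then show that the recommendation incurs the stated gap with probability at least $1/2$.

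## 9 Discussion on special cases

### 9.1 One layer of black-box functions

Let $f(x)=F(x,\phi(x))$, where every component of $\phi$ reads all of $x$. This is the composite model of [2, 4]. Here $q=n$ and $p\in\{0,n\}$.

Constant maps show that $\inf_\psi V(\psi)=\inf F$. So $p=0$ exactly when the projection
$$\{(x,y):x\in\mathcal X,\ F(x,y)>\inf F\}\longrightarrow\mathcal X\tag{7}$$
has no continuous section.

**Corollary 9.1.** Let $F$ be locally Lipschitz and satisfy Assumption 4.4(a). If (7) has a continuous section, then $\mathcal R_T=\tilde\Theta(T^{\alpha(n)})$ for all large $B$. If it has none, then $\mathcal R_T=\tilde O(T^{\kappa(n)})$ for all $B$.

For example, the least-squares objective $\|\phi(x)-y^*\|^2$ has the full black-box exponent.

### 9.2 Optimism alone

The faster rate depends on which optimistic solution is selected.

**Proposition 9.2.** Consider the structure (1) and a large horizon $T$. There are an instance and a way of breaking ties for which Algorithm 1 of [1], with confidence parameter $\delta$, has regret at least $cT^{\alpha(n)}$ with probability at least $1-\delta$.

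*Proof.* Let $\phi(x)=\epsilon x$ on $\mathcal X$, with a fixed cutoff outside, so that all norms are at most $B/2$ for small $\epsilon$. Write $\sigma_t$ for the posterior standard deviation used in [1], whose regularizer satisfies $\lambda\ge1$. The confidence multiplier there is the norm bound plus a noise term [21, Theorem 2]. With probability at least $1-\delta$, the band for each component therefore contains $0$ wherever $B\sigma_t/2\ge\epsilon$. Every such point solves the auxiliary problem, with value $0$.

Let $h=T^{-1/(2\nu+n)}$. Among $ch^{-n}$ disjoint balls of radius $h$ in $\{x\in\mathcal X:\|x\|\ge\frac12\}$, one contains at most $CTh^n$ earlier samples. Insert a bump of height $ch^\nu$ on that ball into the identity
$$\sigma_t(x)=\sup\Big\{g(x):\ \|g\|^2+\lambda^{-1}\sum_{\tau<t}g(x^\tau)^2\le1\Big\}.$$
This gives $\sigma_t\ge ch^\nu$ at its centre. With $\epsilon=c'h^\nu$, the algorithm may choose such a centre in every round, at regret at least $\epsilon/2$. ∎

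### 9.3 Deciding between the two cases

Čadek et al. [22] proved that the following problem is undecidable: given finite simplicial complexes $A\subset X$ and $Y$, and a simplicial map $g:A\to Y$, does $g$ extend continuously to $X$? We reduce from this problem, as was done for robust solvability of equations in [23].

**Proposition 9.3.** Given a semialgebraic, locally Lipschitz $F$ with rational coefficients, it is undecidable which case of Corollary 9.1 holds.

*Proof.* Realize $X$ and $Y$ as subcomplexes of the standard simplices in $\mathbb R^n$ and $\mathbb R^k$, and extend $g$ linearly. With distances in the maximum norm and $\varrho=1/(2k)$, put
$$F(x,y)=\big(\operatorname{dist}(x,X)+[\varrho-\operatorname{dist}(y,Y)]^+\big)\big(\operatorname{dist}(x,A)+[\varrho-\|y-g(x)\|_\infty]^+\big).$$
Then $\inf F=0$. If $g$ extends to $X$, extend it further to a continuous map $\psi:\mathbb R^n\to\mathbb R^k$. This map has $V(\psi)>0$.

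Conversely, suppose $V(\psi)>0$. On $X$, take the vector with entries $[\psi_j(x)-\varrho]^+$ and normalize it to have sum one. It is nonzero, and it lies in the smallest simplex containing any point of $Y$ at distance less than $\varrho$ from $\psi(x)$. We obtain a continuous map $X\to Y$ whose restriction to $A$ is linearly homotopic to $g$. By the homotopy extension property, $g$ extends. ∎

## 10 Conclusion

Under our assumptions, white boxes cannot improve the exponent due to a black box on which the optimal value depends. Every other black box contributes an exponent below $3/4$, and the bound $\kappa(n)$ is exact for equilibrium problems with $n\ge2\nu+3$. One selection rule obtains both rates, even though the distinction between them is undecidable.

Three questions remain open: the exponent of each individual structure with $\alpha(p)<\kappa(q)$, the equilibrium problem for $n<2\nu+3$, and the corresponding classification with constraints. Our results concern the dependence on $T$; the constants can grow quickly with dimension and depth.
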